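\documentclass{amsart}
\usepackage[margin=.8in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[parfill]{parskip}

\title{Exact Bounds and Capacity Inequalities for Causal Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\Capa}{Cap}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\lm}{lm}

\begin{document}
\begin{abstract}
Let a treatment $X$ and an outcome $Z$ share a latent cause $U$ with $k$ states. Shu bounded diagonal linear functionals of the interventional distribution from below, and deduced that a strong enough correlation cannot vanish under intervention. We replace this bound by the exact minimum, for every observed distribution, every choice of weights and every $k$. For a binary outcome this determines the convex hull of all compatible interventional distributions. We then find how much dependence must survive. If $I(X;Z)\ge\log k$, the Shannon capacity of the interventional channel is at least the binary divergence $d(1/k\,\|\,e^{-I(X;Z)})$. This is sharp for every $k$, as is its analogue for each R\'enyi order in $[1,\infty]$. Finally, we determine the trade-off between $I(X;Z)$, $I(X;U)$, $k$ and the capacity, up to absolute constants for all $k$ and up to a factor $1+o(1)$ for large $k$.
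\end{abstract}
\maketitle

\section{Introduction}
This paper asks how weak a causal effect can be, given the observed data, when the confounder has few states.

\subsection{Model and Overview of Results}
We use the model of Shu \cite{shu}. There are three finite random variables: a latent variable $U$ with $k$ states influences $X$ and $Z$, and $X$ influences $Z$. Only the joint law $\pi$ of $(X,Z)$ is known. The object of interest is the \textbf{interventional distribution}, or causal channel, $\zeta_{xz}=\Pr(Z=z\mid \mathrm{do}(X=x))$.

For $L(\zeta)=\sum_x\ell_x\zeta_{xx}$ with $\ell\ge0$, Theorem 4 of \cite{shu} gives
\begin{equation}\label{eq:shu}
L(\zeta)\ \ge\ \frac{|\supp \ell|^2}{k}\min_{x\in\supp\ell}\ell_x\pi_{xx}.
\end{equation}
It follows that $\zeta$ depends on $x$ if $X$ has $n$ values and every $\pi_{xx}$ exceeds $k/n^2$. The true minimum of $L$ is available from \cite{shu} for perfect channels, where $Z=X$ almost surely.

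We strengthen this in three steps. Theorem \ref{thm:exact} gives the true minimum for every $\pi$. Theorem \ref{thm:renyi} turns the conclusion that $\zeta$ depends on $x$ into a sharp lower bound on the information that $\zeta$ can carry. Theorem \ref{thm:trade} adds the other hypothesis studied in \cite{shu}, a bound on $I(X;U)$, and gives matching upper and lower bounds under both hypotheses together. The last two theorems do not depend on the alphabet sizes of $X$ and $Z$, or on how rare a treatment is.

\subsection{Layout}
Section \ref{sec:setup} reviews earlier work and fixes notation, and section \ref{sec:results} states the results. Section \ref{sec:geometry} proves a domination inequality. Sections \ref{sec:diag}--\ref{sec:mi} prove the three theorems in order.

\section{Background and Setup}\label{sec:setup}

\subsection{Background}
Bounds on causal effects in discrete models can be written as polynomial programs \cite{shu,ztb}. A confounder with as many states as the treatment already produces every compatible $\zeta$ \cite{ilse}, so a bound on $k$ matters only when there are more treatments than latent states. Jun and Zincenko \cite{jz} study discrete confounders in a different setting, for the average effect of a binary treatment.

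Several results detect or measure the arrow $X\to Z$. It must be present if $I(X;Z)>\log k$ \cite{fink}, or if the nonnegative rank of $\pi$ exceeds $k$ \cite{zws}. Geiger, Janzing and Sch\"olkopf \cite{gjs} bound its strength from below by the observed dependence minus a measure of confounding; see also \cite{chaves}. An arrow can be strong while $\zeta$ is constant, as when $Z=X\oplus U$ for independent fair bits. Our bounds concern $\zeta$ itself, which is what an experimenter who cannot see $U$ would measure.

Other results bound how far $\zeta$ is from the observed conditional distribution. They use $I(X;U)$ \cite{shu}, the entropy of $U$ \cite{jwk}, or the treatment probabilities \cite{jk}. The data processing argument used in \cite{gjs,jwk} shows that $\zeta$ is not constant when $I(X;Z)>I(X;U)$; see \eqref{eq:dpi} below. That argument gives no lower bound on the capacity of $\zeta$, and Theorem \ref{thm:trade} shows that no positive bound exists in terms of these two numbers alone. We know of no earlier exact form of \eqref{eq:shu}, and of no earlier sharp capacity bound.

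\subsection{Causal Models}
Let $X,Z,U$ take values in finite sets $\Omega,\Lambda,\Gamma$, with $\Gamma=\{1,\dots,k\}$ and $k\ge2$. A \textbf{model} consists of a joint law $\mu$ of $(X,U)$ and a distribution $\nu_{xu}$ on $\Lambda$ for each $(x,u)$. Write $p$ and $w$ for the marginals of $\mu$ on $\Omega$ and $\Gamma$. We assume $p_x>0$ for all $x$, and allow $w_u=0$. Set
\[
\pi_{xz}=\sum_u\mu_{xu}\nu_{xu}(z),\qquad \eta_{xz}=\frac{\pi_{xz}}{p_x},\qquad \zeta_{xz}=\sum_uw_u\nu_{xu}(z).
\]
The rows of $\eta$ and $\zeta$ are written $\eta_x$ and $\zeta_x$. As in \cite{shu}, $I_\pi$ is the set of all $\zeta$ that come from models with observed distribution $\pi$. A \textbf{randomized experiment} draws $X$ from a distribution $s$, independently of $U$. Its joint law is $(s\zeta)_{xz}=s_x\zeta_{xz}$.

\subsection{Measures of Dependence}
Logarithms are natural. For $f>0$ on the support of a distribution $P$, let $\M_r(f;P)=(\E_Pf^r)^{1/r}$ be the power mean. It is the geometric mean for $r=0$ and the maximum over the support for $r=\infty$, and it is nondecreasing in $r$.

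For $\alpha\in[1,\infty]$, the R\'enyi divergence is $D_\alpha(P\|Q)=\log\M_{\alpha-1}(P/Q;P)$, taken to be infinite unless $\supp P\subseteq\supp Q$. Let $d_\alpha(a\|r)$ be its value on $(a,1-a)$ and $(r,1-r)$. This is nonincreasing in $r$ on $(0,a]$. We drop the subscript when $\alpha=1$.

For a joint law $P$ on $\Omega\times\Lambda$, Lapidoth and Pfister \cite{lp} define
\[
J_\alpha(P)=\min\{D_\alpha(P\|Q): Q\text{ is a product distribution}\}.
\]
Thus $J_1$ is mutual information, and the Shannon capacity of $\zeta$ is $\Capa(\zeta)=\max_sJ_1(s\zeta)$. The symbols $I(X;Z)$ and $I(X;U)$ always refer to $\pi$ and $\mu$. We use two standard identities \cite{ct}, in which $q$ ranges over distributions on $\Lambda$:
\begin{equation}\label{eq:std}
I(X;Z)=\min_q\sum_xp_xD(\eta_x\|q),\qquad \Capa(\zeta)=\min_q\max_xD(\zeta_x\|q).
\end{equation}

\section{Results in Detail}\label{sec:results}

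\subsection{Diagonal Functionals for Arbitrary Channels}
For each $x$, fix a weight $\ell_x\ge0$ and a nonempty proper subset $A_x$ of $\Lambda$. Put
\[
L(\zeta)=\sum_x\ell_x\zeta_x(A_x),\qquad a_x=\sum_{z\in A_x}\pi_{xz},\qquad c_x=\ell_xa_x,\qquad S=\{x:c_x>0\}.
\]
Diagonal functionals are the case $A_x=\{x\}$. For $B\subseteq S$ and $\lambda\ge0$, define
\[
m_x(\tau)=\min\{p_x,\max\{a_x,\tau\sqrt{c_x}\}\},\qquad
\Phi(B,\lambda)=\min_{\tau>0}\Big(\sum_{x\in B}m_x(\tau)\Big)\Big(\sum_{x\in B}\frac{c_x}{m_x(\tau)}-\lambda\Big).
\]
The minimization over $\tau$ is elementary. There are at most $2|B|$ breakpoints, between which the objective has the form $K_0+K_1\tau+K_2/\tau$. Blocks of a partition may be empty throughout.

\begin{theorem}\label{thm:exact}
For every observed distribution $\pi$,
\[
\min_{\zeta\in I_\pi}L(\zeta)=\min_{S=B_1\sqcup\dots\sqcup B_k}\Big\{\lambda+\sum_{u=1}^{k-1}\Phi(B_u,\lambda)\Big\},\qquad\text{where }\lambda=\sum_{x\in B_k}\frac{c_x}{p_x}.
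\]
\end{theorem}

Negative weights are covered by replacing $A_x$ with its complement, so the theorem also gives the maximum of $L$. If $|\Lambda|=2$, every linear functional has this form up to a constant, and the theorem determines $\conv(I_\pi)$.

\textbf{Example.} Take $k=2$, $p=(\frac1{10},\frac1{10},\frac45)$, $\pi_{11}=\pi_{22}=\frac1{20}$ and $\ell=(20,20v^2,0)$, with $1\le v\le2$. The four partitions give $(1+v)^2$, $9+v^2$, $1+9v^2$ and $10+10v^2$, so the minimum is $(1+v)^2$. At $v=2$ this is $9$, while \eqref{eq:shu} gives $2$. Models in which $U$ is a function of $X$ suffice for perfect channels \cite{shu}, but here they cannot go below $10$. Also, $(1+v)^2$ is not piecewise linear in $\ell$, so $\conv(I_\pi)$ need not be a polytope.

\textbf{Remark.} The search over partitions reflects a real difficulty. For a perfect channel with $\ell=p$ and $k=2$, the formula is $\min\{p(B_1)^2+p(B_2)^2\}$. Deciding whether this equals $1/2$ is the NP-complete partition problem.

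There is also a simpler bound that holds for all nonnegative functionals. It already implies \eqref{eq:shu}.

\begin{proposition}\label{prop:closed}
Let $\ell_{xz}\ge0$ and $c_x=\sum_z\ell_{xz}\pi_{xz}$. Every $\zeta\in I_\pi$ satisfies
\[
\sum_{x,z}\ell_{xz}\zeta_{xz}\ \ge\ \min_{\Omega=B_1\sqcup\dots\sqcup B_k}\sum_u\Big(\sum_{x\in B_u}\sqrt{c_x}\Big)^2\ \ge\ \frac1k\Big(\sum_x\sqrt{c_x}\Big)^2 .
\]
\end{proposition}

\subsection{Capacity of the Causal Channel}
Some randomized experiment must retain a definite amount of the observed dependence.

\begin{theorem}\label{thm:renyi}
Every model has a distribution $s$ on $\Omega$, depending only on $\mu$, with the following properties.
\begin{enumerate}
\item[(a)] For every $\alpha\in[1,\infty]$ with $J_\alpha(\pi)\ge\log k$,
\[
J_\alpha(s\zeta)\ \ge\ d_\alpha\big(\tfrac1k\,\big\|\,e^{-J_\alpha(\pi)}\big).
\]
\item[(b)] If $I(X;Z)\ge I(X;U)$, then
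\[
\Capa(\zeta)\ \ge\ J_1(s\zeta)\ \ge\ d\big(\tfrac1k\,\big\|\,\tfrac1k e^{I(X;U)-I(X;Z)}\big).
\]
\end{enumerate}
Conversely, let $r\in(0,1/k]$ be rational. There is a model with $\Omega=\Lambda$ and $I(X;U)=\log k$ in which $J_\alpha(\pi)=\log(1/r)$ and $\max_sJ_\alpha(s\zeta)=d_\alpha(1/k\,\|\,r)$ for all $\alpha\in[1,\infty]$.
\end{theorem}

The case $\alpha=1$ is the bound in the abstract. The case $\alpha=\infty$ contains Shu's criterion. Indeed, if $\pi_{xx}\le Ks'_xq_x$ for distributions $s'$ and $q$, then $\sum_x\sqrt{\pi_{xx}}\le\sqrt K$. Hence $J_\infty(\pi)>\log k$ when every $\pi_{xx}$ exceeds $k/n^2$, and then $J_\infty(s\zeta)>0$.

\subsection{Adding a Bound on $I(X;U)$}
For $0<h\le\log k$ and $C>0$, define
\[
T(k,h,C)=\sup\{I(X;Z)-h\ :\ I(X;U)\le h,\ \Capa(\zeta)\le C\}.
\]
The supremum is over all models with $k$ latent states and any finite $\Omega$ and $\Lambda$. So $h+T$ is the threshold above which the observed information certifies a capacity greater than $C$. By Theorem \ref{thm:renyi}, $T(k,\log k,C)$ is exactly the positive root of $d(\frac1k\|\frac1ke^{-T})=C$. For general $h$ we have the following.

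\begin{theorem}\label{thm:trade}
Let $\beta=h/\log k$, and let $G>0$ solve $G-\beta(1-e^{-G/\beta})=kC$. Then
\[
\Big(1-\frac1k\Big)^3G\ \le\ T(k,h,C)\ \le\ kC+2\sqrt{(k-1)\beta C}\ \le\ (1+\sqrt2)\,G .
\]
Moreover, as $k\to\infty$, uniformly in $h$ and $C$,
\[
T(k,h,C)=\Big(1+O\Big(\frac{\log\log k}{\log k}\Big)\Big)G .
\]
\end{theorem}

In particular, $T$ is within absolute constant factors of $kC+\sqrt{khC/\log k}$ for all values of the parameters. We do not determine $T$ exactly for fixed $k$ and $h<\log k$.

As an elementary complement, we record the best constants in the distance bound of \cite[Theorem 3]{shu}. That bound is $\|\zeta-\eta\|_1\le\delta(\mu)/\min_xp_x$, where $\delta(\mu)=\|\mu-p\otimes w\|_1$.

\begin{proposition}\label{prop:l1}
If $p_1\le p_2$ are the two smallest entries of $p$, then
\[
\|\zeta-\eta\|_1\le\frac12\Big(\frac1{p_1}+\frac1{p_2}\Big)\delta(\mu),\qquad
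\|\zeta-\eta\|_1\le\Big(2I(X;U)\sum_x\frac1{p_x}\Big)^{1/2}.
\]
The first constant is optimal for every $p$. The second is optimal for every $p$ with $|\Omega|$ even.
\end{proposition}

Taking $p$ uniform shows that the factor $\sqrt{I(X;U)/2}$ in \cite[Lemma 2]{shu} should read $\sqrt{2I(X;U)}$.

\section{Domination of the Observed Distribution}\label{sec:geometry}
Given a model, define
\[
\theta_x=\max_{u:\,w_u>0}\frac{\mu_{xu}}{w_u},\qquad \kappa=\sum_x\theta_x,\qquad s_x=\frac{\theta_x}{\kappa}.
\]
The numbers $1/\theta_x$ appear in Shu's dual solution for \eqref{eq:shu}. The quantity $\log\kappa$ is the maximal leakage from $U$ to $X$ \cite{iwk}.

\begin{lemma}\label{lem:dom}
We have $p_x\le\theta_x$, $\kappa\le k$ and $\pi_{xz}\le\theta_x\zeta_{xz}$. In particular, $\pi\le k\,(s\zeta)$ entrywise. Also,
\begin{equation}\label{eq:dpi}
\sum_xp_xD(\eta_x\|\zeta_x)\le I(X;U).
\end{equation}
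\end{lemma}
\begin{proof}
For all $u$ we have $\mu_{xu}\le\theta_xw_u$. Summing over $u$ gives $p_x\le\theta_x$, and summing against $\nu_{xu}(z)$ gives $\pi_{xz}\le\theta_x\zeta_{xz}$. Next, $\kappa\le\sum_{u:w_u>0}\sum_x\mu_{xu}/w_u\le k$.

The kernel $u\mapsto\nu_{xu}$ maps $\mu(\cdot|x)$ to $\eta_x$ and $w$ to $\zeta_x$. By data processing, $D(\eta_x\|\zeta_x)\le D(\mu(\cdot|x)\|w)$. Averaging over $x$ gives \eqref{eq:dpi}.
\end{proof}

In words, the observed data can be produced by running a randomized experiment and keeping a selected fraction $1/k$ of its results.

\begin{proof}[Proof of Proposition \ref{prop:closed}]
As in \cite{shu}, place each $x$ in a block $B_u$ such that $u$ attains the maximum defining $\theta_x$. Then $\sum_{x\in B_u}\theta_x\le1$. Lemma \ref{lem:dom} and Cauchy--Schwarz give
\[
\sum_{x,z}\ell_{xz}\zeta_{xz}\ge\sum_u\sum_{x\in B_u}\frac{c_x}{\theta_x}\ge\sum_u\Big(\sum_{x\in B_u}\sqrt{c_x}\Big)^2 .
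\]
The second inequality of the proposition is Cauchy--Schwarz over the $k$ blocks.
\end{proof}

\section{Minimizing Diagonal Functionals}\label{sec:diag}
Call a pair $(\mu,t)$ of arrays indexed by $\Omega\times\Gamma$ \textbf{feasible} if $\mu\ge0$, $0\le t\le1$, and for every $x$,
\[
\sum_u\mu_{xu}=p_x,\qquad\sum_u\mu_{xu}t_{xu}=a_x.
\]
Put $\lambda_u=\sum_x\ell_xt_{xu}$ and $F(\mu,t)=\sum_{x,u}\mu_{xu}\lambda_u$.

\begin{lemma}\label{lem:reduce}
The values of $L$ on $I_\pi$ are exactly the values of $F$ on feasible pairs.
\end{lemma}
\begin{proof}
A model compatible with $\pi$ gives a feasible pair with $t_{xu}=\nu_{xu}(A_x)$, and then $L(\zeta)=\sum_uw_u\lambda_u=F(\mu,t)$.

Conversely, let $(\mu,t)$ be feasible. Let $\eta_x^+$ and $\eta_x^-$ be $\eta_x$ conditioned on $A_x$ and on its complement. If one of these sets has probability zero, use any distribution on that set. Put $\nu_{xu}=t_{xu}\eta_x^++(1-t_{xu})\eta_x^-$. Then $\nu_{xu}(A_x)=t_{xu}$, and
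$\sum_u\mu_{xu}\nu_{xu}=a_x\eta_x^++(p_x-a_x)\eta_x^-=p_x\eta_x$.
\end{proof}

The main step is a randomized rounding. For each treatment, it moves all the mass with outcome in $A_x$ to one latent state and leaves the remaining mass in place.

\begin{lemma}\label{lem:round}
For every feasible $(\mu,t)$ there are a feasible $(\mu',t')$ and a map $g:\Omega\to\Gamma$ such that $F(\mu',t')\le F(\mu,t)$, and $t'_{xu}=0$ whenever $u\ne g(x)$ or $a_x=0$.
\end{lemma}
\begin{proof}
If $a_x=0$, keep row $x$ of $\mu$, set row $x$ of $t'$ to zero, and choose $g(x)$ arbitrarily. For the other $x$, choose the states $g(x)$ independently, with $\Pr(g(x)=u)=\mu_{xu}t_{xu}/a_x$. Let $f_{xu}=\mu_{xu}(1-t_{xu})$, and define
\[
\mu'_{xu}=f_{xu}+a_x1_{g(x)=u},\qquad t'_{xu}=\frac{a_x}{a_x+f_{xu}}\,1_{g(x)=u}.
\]
This pair is always feasible, and $\E\mu'=\mu$. Since $\mu_{xu}=\mu_{xu}t_{xu}+f_{xu}\le a_x+f_{xu}$,
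\[
\E t'_{xu}=\frac{\mu_{xu}t_{xu}}{a_x+f_{xu}}\le t_{xu}.
\]
On feasible pairs, the terms of $F$ that involve a single row add up to a constant:
\[
F(\mu,t)=\sum_xc_x+\sum_{x\ne y}\sum_u\ell_xt_{xu}\mu_{yu}.
\]
Different rows are independent, so $\E F(\mu',t')\le F(\mu,t)$. Some outcome of the random choice therefore has the required property.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Take a partition $S=B_1\sqcup\dots\sqcup B_k$ and numbers $m_x\in[a_x,p_x]$ for $x\in S\setminus B_k$. Define a feasible pair as follows.
\begin{itemize}
\item For $x\in B_u$ with $u<k$, put $\mu_{xu}=m_x$, $\mu_{xk}=p_x-m_x$ and $t_{xu}=a_x/m_x$.
\item For every other $x$, put $\mu_{xk}=p_x$ and $t_{xk}=a_x/p_x$.
\end{itemize}
All remaining entries are zero. Call such a pair \textbf{simple}. It has $\lambda_k=\lambda$, and since $\sum_uw_u=1$ its value is
\begin{equation}\label{eq:simple}
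F=\lambda+\sum_{u<k}\Big(\sum_{x\in B_u}m_x\Big)\Big(\sum_{x\in B_u}\frac{c_x}{m_x}-\lambda\Big).
\end{equation}

We claim that every feasible pair can be made simple without increasing $F$. First apply Lemma \ref{lem:round}, and call the result $(\mu,t)$. Relabel $\Gamma$ so that $\lambda_k$ is the smallest $\lambda_u$, and let $B_u=S\cap g^{-1}(u)$.

For $x\in S\setminus B_k$, move all the mass of row $x$ of $\mu$ outside $g(x)$ to state $k$. For every other $x$, move all the mass of row $x$ to state $k$. With $t$ held fixed, this does not increase $F=\sum\mu_{xu}\lambda_u$. The rows in $S\setminus B_k$ are now feasible and of the simple form.

For the other rows, reset $t_{xk}=a_x/p_x$ and $t_{xu}=0$ for $u<k$, which restores feasibility. If $x\in B_k$, this can only lower $t_{xk}$. If $x\notin S$, then $\ell_xt_{xu}=0$ for all $u$, both before and after. The claim follows.

It remains to minimize \eqref{eq:simple} over $m$, one block at a time. Given $(m_x)_{x\in B_u}$, continuity provides $\tau>0$ with $\sum_{B_u}m_x(\tau)=\sum_{B_u}m_x$. The number $m_x(\tau)$ minimizes the convex function $m\mapsto c_x/m+m/\tau^2$ on $[a_x,p_x]$. Summing over the block gives $\sum_{B_u}c_x/m_x(\tau)\le\sum_{B_u}c_x/m_x$. So the minimum for this block is $\Phi(B_u,\lambda)$, and Lemma \ref{lem:reduce} finishes the proof.
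\end{proof}

\section{The Capacity Bound}\label{sec:cap}

\begin{lemma}\label{lem:post}
Let $\pi,P,Q$ be distributions on a finite set, with $\pi\le kP$ and $\supp P\subseteq\supp Q$. Let $\alpha\in[1,\infty]$ and $t=\log\M_{\alpha-1}(P/Q;\pi)$. Then $r=e^{-t}/k$ is less than $1$, and
\[
D_\alpha(P\|Q)\ge d_\alpha(1/k\,\|\,r).
\]
\end{lemma}
\begin{proof}
Write $P=\frac1k\pi+(1-\frac1k)P'$, where $P'$ is a distribution. Let $f=P/Q$ on $\supp P$, and let $t'=\log\M_{\alpha-1}(f;P')$. Since $\M_{-1}\le\M_{\alpha-1}$,
\[
1\ge\E_Pf^{-1}=\tfrac1k\E_\pi f^{-1}+(1-\tfrac1k)\E_{P'}f^{-1}\ge r+(1-\tfrac1k)e^{-t'}.
\]
Thus $r<1$, and
\[
e^t=\frac{1/k}{r},\qquad e^{t'}\ge\frac{1-1/k}{1-r}.
\]
Now $\M_{\alpha-1}(f;P)$ is the power mean of order $\alpha-1$ of $e^t$ and $e^{t'}$, with weights $1/k$ and $1-1/k$. It is therefore at least $\exp d_\alpha(1/k\,\|\,r)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:renyi}]
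Take $s$ from section \ref{sec:geometry} and put $P=s\zeta$, so that $\pi\le kP$.

For (a), apply Lemma \ref{lem:post} with a product distribution $Q$ that attains $J_\alpha(P)$. Since $P\ge\pi/k$,
\[
t\ge D_\alpha(\pi\|Q)-\log k\ge J_\alpha(\pi)-\log k.
\]
Hence $r\le e^{-J_\alpha(\pi)}\le1/k$, and (a) follows from the monotonicity of $d_\alpha$.

For (b), take $\alpha=1$ and $Q=s\otimes q$, where $q$ is the marginal of $P$ on $\Lambda$. Then $D(P\|Q)=J_1(P)$. By \eqref{eq:std} and \eqref{eq:dpi},
\[
t=\sum_{x,z}\pi_{xz}\log\frac{\zeta_{xz}}{q_z}=\sum_xp_x\big(D(\eta_x\|q)-D(\eta_x\|\zeta_x)\big)\ge I(X;Z)-I(X;U)\ge0 .
\]
Lemma \ref{lem:post} and monotonicity give (b).

For the converse, choose a multiple $N$ of $k$ such that $rN$ is an integer. Let $\Omega=\Lambda=\Z/N\Z$, let $X$ be uniform, and let $U=X\bmod k$. Put $A_x=x+\{1,\dots,rN\}$. Let $\nu_{xu}$ be uniform on $A_x$ if $u\equiv x\pmod k$, and uniform on the complement of $A_x$ otherwise.

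Then $I(X;U)=\log k$. The law $\pi$ has uniform marginals and is uniform on a fraction $r$ of $\Omega\times\Lambda$. Taking $Q$ uniform gives
\[
\log(1/r)=J_1(\pi)\le J_\alpha(\pi)\le D_\alpha(\pi\|Q)=\log(1/r).
\]
Let $q$ be uniform on $\Lambda$. Under $\zeta_x$, the ratio $\zeta_x/q$ equals $(1/k)/r$ with probability $1/k$, and $(1-1/k)/(1-r)$ otherwise. So every $s$ satisfies $J_\alpha(s\zeta)\le D_\alpha(s\zeta\|s\otimes q)=d_\alpha(1/k\,\|\,r)$. By (a), equality holds for some $s$.
\end{proof}

\textbf{Remark.} One cannot take $s=p$, which would give the information flow of Ay and Polani \cite{ap}. Let $k=2$ and $\Pr(U=1)=\epsilon$. Let $X$ be uniform on $\{1,\dots,N\}$ if $U=1$, and $X=0$ otherwise. Let $Z=X$ if $U=1$ and $X\ne0$, and let $Z$ be uniform on $\{1,\dots,N\}$ otherwise. Then $I(X;Z)=\epsilon\log N$, while convexity of $D$ gives $J_1(p\zeta)\le\epsilon^2\log N$. The first can be arbitrarily large while the second is arbitrarily small.

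\section{Mutual Information Bounds}\label{sec:mi}
Define
\[
\varphi(y)=y-1+e^{-y},\qquad\psi(\rho)=\rho\log\rho-\rho+1,\qquad\lm(R)=\int_0^1R^v\,dv=\frac{R-1}{\log R}.
\]
The functions $\varphi$ and $\psi$ are nonnegative and convex. On $[1,\infty)$, the logarithmic mean $\lm$ is increasing and concave, with $1\le\lm(R)\le(1+R)/2$.

For $A,\beta>0$, let $G(A,\beta)=\beta\varphi^{-1}(A/\beta)$, using the nonnegative branch of the inverse. The number in Theorem \ref{thm:trade} is $G=G(kC,\beta)$. The function $G(\cdot,\cdot)$ is homogeneous of degree one. It is nondecreasing in each argument, because $\varphi^{-1}$ is increasing, concave and zero at zero. Since $\varphi(y)\le\min\{y,y^2/2\}$ for $y\ge0$,
\begin{equation}\label{eq:G}
G\ge\max\{kC,\sqrt{2k\beta C}\}.
\end{equation}

\subsection{Upper Bounds}
The next lemma uses a comparison between $\chi^2$ and relative entropy at bounded likelihood ratio, of the kind studied in \cite{sv}.

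\begin{lemma}\label{lem:point}
If $R\ge1$, $0\le\rho\le R$ and $y$ is real, then
\[
(\rho-1)y\le(R-1)\varphi(y)+2\sqrt{\lm(R)\psi(\rho)\varphi(y)} .
\]
\end{lemma}
\begin{proof}
For $y\le0$ we have $|y|\le\sqrt{2\varphi(y)}$. For $y\ge0$, comparing derivatives gives $(1-e^{-y})^2\le2\varphi(y)$, so $y\le\varphi(y)+\sqrt{2\varphi(y)}$. The product $(\rho-1)y$ is positive only when its factors have the same sign, so in all cases
\[
(\rho-1)y\le(R-1)\varphi(y)+|\rho-1|\sqrt{2\varphi(y)}.
\]
It remains to show that $(\rho-1)^2\le2\lm(R)\psi(\rho)$. For $\rho\le1$ this follows from $\psi(1)=\psi'(1)=0$ and $\psi''\ge1$. For $\rho>1$, the inequality $\lm(\rho)\le(1+\rho)/2$ rearranges to $\psi(\rho)\ge\frac12(\rho-1)\log\rho=(\rho-1)^2/(2\lm(\rho))$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:trade}]
Fix a model with $I(X;U)\le h$ and $\Capa(\zeta)\le C$. By \eqref{eq:std} there is a $q$ with $D(\zeta_x\|q)\le C$ for every $x$. Let $\E$ denote expectation under $p\zeta$, and on the support of that law define
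\[
\rho=\frac{\eta_{xz}}{\zeta_{xz}},\qquad y=\log\frac{\zeta_{xz}}{q_z},\qquad M=\frac{\theta_x}{p_x}.
\]
Lemma \ref{lem:dom} gives $M\ge\max\{1,\rho\}$, $\E M\le k$, and $\E\psi(\rho)=\sum_xp_xD(\eta_x\|\zeta_x)\le h$. Also $\E[y\mid x]\le C$ and $\E[e^{-y}\mid x]\le1$, so $\E[\varphi(y)\mid x]\le C$. By \eqref{eq:std},
\begin{equation}\label{eq:split}
I(X;Z)\le\sum_xp_xD(\eta_x\|q)=\E\psi(\rho)+\E[\rho y]\le h+C+\E[(\rho-1)y].
\end{equation}
Apply Lemma \ref{lem:point} with $R=M$, and then Cauchy--Schwarz. Since $M$ depends only on $x$ and $\lm$ is increasing and concave,
\[
\E[(\rho-1)y]\le(k-1)C+2\sqrt{hC\,\E\lm(M)}\le(k-1)C+2\sqrt{hC\lm(k)}.
\]
This gives $T\le kC+2\sqrt{(k-1)\beta C}$, which is at most $(1+\sqrt2)G$ by \eqref{eq:G}.

For the asymptotic bound, fix a number $R$ with $e<R\le k$, and split the last expectation in \eqref{eq:split} at $\rho=R$. Lemma \ref{lem:point} and $\lm(R)\le R$ give
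\[
\E[(\rho-1)y\,1_{\rho\le R}]\le(R-1)C+2\sqrt{RhC}.
\]
Let $\beta'=\E[(\rho-1)1_{\rho>R}]$ and $t=\E[(\rho-1)y\,1_{\rho>R}]$. For $\rho\ge1$ we have $\psi(\rho)\ge(\rho-1)(\log\rho-1)$, so $\beta'\le h/(\log R-1)$. If $t>0$, then $\beta'>0$, and Jensen's inequality gives
\[
\beta'\varphi(t/\beta')\le\E[(\rho-1)\varphi(y)1_{\rho>R}]\le\E[M\varphi(y)]\le kC,
\]
so that $t\le G(kC,\beta')$. By monotonicity and homogeneity, $t\le G\log k/(\log R-1)$, and this is trivially true if $t\le0$. Combining these estimates with \eqref{eq:G} and \eqref{eq:split} yields
\[
\frac TG\le\frac Rk+\sqrt{\frac{2R\log k}{k}}+\frac{\log k}{\log R-1}.
\]
For large $k$, take $R=k/\log^3k$. The right side is then $1+O(\log\log k/\log k)$.
\end{proof}

\subsection{The Lower Bound}

\begin{lemma}\label{lem:build}
Let $Y$ be a finite random variable, jointly distributed with $U\sim w$, and let $\gamma_j$ be the law of $U$ given $Y=j$. For each $j$, let $r_j$ be a distribution on $\Gamma$ with positive rational entries. Then there is a model with
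\[
I(X;U)=I(Y;U),\qquad I(X;Z)=\E D(\gamma_Y\|r_Y),\qquad\Capa(\zeta)\le\max_jD(w\|r_j).
\]
\end{lemma}
\begin{proof}
Let $N$ be a common denominator of all the $r_j(u)$, and let $\Lambda=\Z/N\Z$. For each $j$, partition $\Lambda$ into sets $S_{ju}$ of sizes $Nr_j(u)$. Put $X=(Y,V)$, where $V$ is uniform on $\Lambda$ and independent of $(Y,U)$. For $x=(j,i)$, let $\nu_{xu}$ be uniform on $i+S_{ju}$.

Clearly $I(X;U)=I(Y;U)$, and the observed law $q$ of $Z$ is uniform. For $x=(j,i)$ we have $D(\eta_x\|q)=D(\gamma_j\|r_j)$ and $D(\zeta_x\|q)=D(w\|r_j)$. The first identity gives $I(X;Z)$, and the second bounds the capacity by \eqref{eq:std}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:trade}]
Let $Y$ be uniform on $\Gamma$. Independently of $Y$, set $U=Y$ with probability $b$, and $U=k$ otherwise. As $b$ goes from $0$ to $1$, the value $I(Y;U)$ moves continuously from $0$ to $\log k$. It is at most $b\log k$, by convexity of mutual information in the channel. So we can choose $b\ge\beta$ with $I(Y;U)=h$. Put $\omega=b/k$. Then $w_u=\omega$ for $u<k$, and $w_k>0$.

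Fix $v>0$ with $b\varphi(v)<(k-1)C$. Put $r_k=w$. For $j<k$, put
\[
r_j(j)=\omega e^{-v},\qquad r_j(u)=w_ue^\sigma\quad(u\ne j),\qquad\text{where }e^\sigma=\frac{1-\omega e^{-v}}{1-\omega}.
\]
For $j<k$ we have $D(w\|r_j)=\omega v-(1-\omega)\sigma$. As a function of $v$, this vanishes at $0$ and has derivative $\omega\varphi'(v)/(1-\omega e^{-v})$. Hence
\[
D(w\|r_j)\le\frac{\omega\varphi(v)}{1-\omega}\le\frac{b\varphi(v)}{k-1}<C.
\]
Next, $\sigma\le e^\sigma-1\le\omega v/(1-\omega)$ and $1-b\le1-\omega$. So for $j<k$,
\[
D(\gamma_j\|r_j)-D(\gamma_j\|w)=bv-(1-b)\sigma\ge(b-\omega)v=(1-\tfrac1k)bv.
\]
For $j=k$ this difference is zero. Averaging gives $\E D(\gamma_Y\|r_Y)\ge h+(1-\frac1k)^2bv$.

Approximate the $r_j$ by positive rational distributions, which preserves the strict bound by $C$. Lemma \ref{lem:build} then gives $T\ge(1-\frac1k)^2bv$. Letting $v$ increase to its limit,
\[
T\ge(1-\tfrac1k)^2\,G((k-1)C,b)\ge(1-\tfrac1k)^3\,G(kC,\beta),
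\]
by monotonicity and homogeneity. This completes the proof of Theorem \ref{thm:trade}.
\end{proof}

\subsection{The Distance Bound}
\begin{proof}[Proof of Proposition \ref{prop:l1}]
Let $\delta_x=\sum_u|\mu_{xu}-p_xw_u|$. Markov kernels contract the $\mathcal L_1$ norm, so $\|\zeta_x-\eta_x\|_1\le\delta_x/p_x$. Every column of $\mu-p\otimes w$ sums to zero, so $\delta_1\le\delta(\mu)/2$. Therefore
\[
\|\zeta-\eta\|_1\le\frac{\delta_1}{p_1}+\frac{\delta(\mu)-\delta_1}{p_2}\le\frac12\Big(\frac1{p_1}+\frac1{p_2}\Big)\delta(\mu).
\]
For the second bound, sum Pinsker's inequality $\|\zeta_x-\eta_x\|_1\le\sqrt{2D(\eta_x\|\zeta_x)}$ over $x$, and apply Cauchy--Schwarz and \eqref{eq:dpi}.

For optimality, use two latent states, labelled $\pm$, and let $Z=U$. Put $\mu_{x,\pm}=(p_x\pm\epsilon v_x)/2$, where $\sum_xv_x=0$ and $\epsilon>0$ is small. Then
\[
\|\zeta-\eta\|_1=\epsilon\sum_x\frac{|v_x|}{p_x},\qquad\delta(\mu)=\epsilon\sum_x|v_x|,\qquad I(X;U)=\frac{\epsilon^2}2\sum_x\frac{v_x^2}{p_x}+O(\epsilon^4).
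\]
For the first bound take $v=(1,-1,0,\dots,0)$. For the second, take half of the entries equal to $1$ and half equal to $-1$, and let $\epsilon\to0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ap} N. Ay and D. Polani. Information flows in causal networks. \emph{Advances in Complex Systems}, 11:17--41, 2008.

\bibitem{chaves} R. Chaves, L. Luft, T. O. Maciel, D. Gross, D. Janzing, and B. Sch\"olkopf. Inferring latent structures via information inequalities. arXiv:1407.2256, 2014.

\bibitem{ct} T. M. Cover and J. A. Thomas. \emph{Elements of Information Theory}, second edition. Wiley, 2006.

\bibitem{fink} N. Finkelstein, B. Zjawin, E. Wolfe, I. Shpitser, and R. W. Spekkens. Entropic inequality constraints from $e$-separation relations in directed acyclic graphs with hidden variables. arXiv:2107.07087, 2021.

\bibitem{gjs} P. Geiger, D. Janzing, and B. Sch\"olkopf. Estimating causal effects by bounding confounding. In \emph{Uncertainty in Artificial Intelligence}, 2014.

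\bibitem{ilse} M. Ilse, P. Forr\'e, M. Welling, and J. M. Mooij. Combining interventional and observational data using causal reductions. arXiv:2103.04786, 2021.

\bibitem{iwk} I. Issa, A. B. Wagner, and S. Kamath. An operational approach to information leakage. \emph{IEEE Transactions on Information Theory}, 66, 2020.

\bibitem{jwk} Z. Jiang, L. Wei, and M. Kocaoglu. Approximate causal effect identification under weak confounding. In \emph{International Conference on Machine Learning}, PMLR 202:15125--15143, 2023.

\bibitem{jz} S. J. Jun and F. Zincenko. Sensitivity analysis for the average treatment effect under discrete unobserved confounders. arXiv:2606.22255, 2026.

\bibitem{jk} Y. Jung and B. Kang. Information-theoretic causal bounds under unmeasured confounding. In \emph{Causal Learning and Reasoning}, PMLR 323:1656--1692, 2026.

\bibitem{lp} A. Lapidoth and C. Pfister. Two measures of dependence. \emph{Entropy}, 21(8):778, 2019.

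\bibitem{sv} I. Sason and S. Verd\'u. $f$-divergence inequalities. \emph{IEEE Transactions on Information Theory}, 62, 2016.

\bibitem{shu} K. Shu. Causal channels. arXiv:2103.02834, 2021.

\bibitem{ztb} J. Zhang, J. Tian, and E. Bareinboim. Partial counterfactual identification from observational and experimental data. arXiv:2110.05690, 2021.

\bibitem{zws} B. Zjawin, E. Wolfe, and R. W. Spekkens. Restricted hidden cardinality constraints in causal models. arXiv:2109.05656, 2021.
\end{thebibliography}

\end{document}
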